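\documentclass[conference]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\E}{E}
\newcommand{\bb}[1]{\mathbf{#1}}
\newcommand{\amax}{a_{\mathsf{max}}}

\begin{document}
\title{A Chain-Rule Proof of the Upper Bound for\\ Vector Dirty Paper with Unknown Spin and Stretch}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A transmitter that knows an interfering signal may be unable to cancel it if the path from interferer to receiver is unknown. Kao and Sabharwal bounded the resulting compound capacity for Gaussian vector interference that passes through an unknown matrix with a given bound on its singular values.

We give a short proof of their bound, for real and complex channels of all dimensions. Each possible receiver is treated separately by one inequality, and the chain rule adds the results. The proof needs no joint entropy of the outputs, change of basis, or induction, and one calculation covers both cases of the bound. It also halves the additive constant that appears when the signal dimension does not divide the interference dimension.
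\end{abstract}

\section{Introduction}

Coding with noncausal knowledge of the channel state goes back to Gel'fand and Pinsker~\cite{GP}. For additive Gaussian state and noise, Costa~\cite{Costa} showed that such knowledge removes the entire cost of the interference. His dirty paper code, however, is matched to the interference as it arrives at the receiver.

Uncertainty about the arriving interference leads to a compound channel. Khisti, Erez, Lapidoth, and Wornell~\cite{KELW} bounded its capacity in the scalar case by averaging Fano's inequality over several receivers and estimating the joint entropy of their outputs, with a suitably chosen correlation between the noises. Grover and Sahai~\cite{GS} treated unknown phase, and used a pair of opposite phases to cancel the correlation between input and interference. Rini and Shamai~\cite{RS} later used a recursive form of the joint-entropy argument to find capacity within a constant gap for several scalar models.

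The vector problem was addressed by Kao and Sabharwal~\cite{KS}, whose proof is the only one of their bound that we know. They select $K$ channel matrices that produce independent interference, and average over these matrices, their negatives, and zero. They then reduce a joint entropy of the outputs by an induction with a rotation at each step. If the last matrix is rank deficient, it requires a second calculation with a different noise correlation.

This paper proves the same theorem by a shorter route. To serve a receiver beyond the rate allowed by a simple entropy estimate, the encoder must make the \emph{interference-free} output informative about that receiver's interference. For independent interferences these amounts of information add, and together with the message they must fit within the capacity of the interference-free link.

The choice of matrices is that of~\cite{KS}. Our random sign is a form of the antipodal argument of~\cite{GS}, and our splitting of the noise is a form of the noise correlation in~\cite{KELW,KS}. Charging message and state information to a single output is familiar from the state amplification converse of Kim, Sutivong, and Cover~\cite{KSC}. Our contribution is to combine these ideas so that the induction and the second calculation are not needed.

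Section~\ref{sec:model} gives the model, and Section~\ref{sec:bound} contains the theorem and its entire proof. Sections~\ref{sec:rankone} and~\ref{sec:dof} draw consequences for rank-one links and for high ${\rm SNR}$, and Section~\ref{sec:summary} concludes.

\section{Problem Statement}
\label{sec:model}

The channel is
\begin{equation}
\bb y[t]=\bb H\bb x[t]+\bb A\bb s[t]+\bb z[t],\qquad t=1,\ldots,n,
\end{equation}
where $\bb x$, $\bb s$, and $\bb y$ have dimensions $M_t$, $M_s$, and $M_r$. The interference $\bb s$ and the noise $\bb z$ are independent, i.i.d.\ in time, and zero-mean Gaussian, with covariances $\bb Q_s\succ0$ and $\bb I$. We put $\kappa=\frac12$ for real channels. For complex channels we put $\kappa=1$, and all Gaussian vectors are circularly symmetric. The matrix $\bb H$ is fixed and known. The matrix $\bb A$ is constant over the block and belongs to the set $\mathcal A$ of $M_r\times M_s$ matrices whose singular values are at most $\amax\in[0,\infty]$.

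The message $W$ is uniform on at least $2^{nr}$ values and is independent of $(\bb s^n,\bb z^n)$. The encoder, which may be randomized, chooses $\bb x^n$ from $(W,\bb s^n)$ without knowing $\bb A$, subject to
\begin{equation}
\bb Q_x\triangleq\frac1n\sum_{t=1}^n\E\big[\bb x[t]\bb x[t]^\dagger\big],\qquad \tr\bb Q_x\le P.
\label{eq:Qx}
\end{equation}
The capacity $C$ is the supremum of the rates $r$ for which there are codes with error probability at most $\epsilon_n\to0$ for all $\bb A\in\mathcal A$. Our proof applies even if the decoder knows $\bb A$. Logarithms are in base 2.

We use two textbook estimates~\cite{CT,Telatar}. Fano's inequality gives, for every $\bb A\in\mathcal A$,
\begin{equation}
I(W;\bb y^n)\ge F\triangleq(1-\epsilon_n)nr-1.
\label{eq:fano}
\end{equation}
The maximum entropy bound states that a sequence with $\frac1n\sum_t\E[\bb u[t]\bb u[t]^\dagger]=\bb Q\succ0$ satisfies
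\begin{equation}
h(\bb u^n)\le n\kappa\log\det(\pi e\bb Q/\kappa),
\label{eq:maxent}
\end{equation}
with equality if it is i.i.d.\ zero-mean Gaussian.

\section{Upper Bound on Capacity}
\label{sec:bound}

Given $\bb Q_x$, let $M_0\triangleq\rank(\bb H\bb Q_x\bb H^\dagger)$. Let $\bb U$ be an $M_0\times M_r$ matrix such that the columns of $\bb U^\dagger$ are an orthonormal basis of the range of $\bb H\bb Q_x\bb H^\dagger$. Call $\bb A_1,\ldots,\bb A_K\in\mathcal A$ \emph{admissible} if $\bb A_i\bb Q_s\bb A_j^\dagger=0$ whenever $i\ne j$, and write
\[
\bb G\triangleq\bb U\bb H\bb Q_x\bb H^\dagger\bb U^\dagger,\qquad
\bb B_i\triangleq\bb U\bb A_i\bb Q_s\bb A_i^\dagger\bb U^\dagger .
\]

\begin{theorem}[Kao and Sabharwal~\cite{KS}]
\label{thm:main}
With $K=\lceil M_s/M_0\rceil$,
\begin{multline}
C\le\overline C\triangleq\sup_{\bb Q_x}\inf_{\{\bb A_i\}}\frac{\kappa}{K+1}\bigg[\log\det(\bb I+\bb G)\\
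+\sum_{i=1}^{K-1}\log\frac{\det(\bb I+\bb G+\bb B_i)}{\det\bb B_i}+g\bigg],
\label{eq:UB}
\end{multline}
where
\[
g=\begin{cases}
\log\dfrac{\det(\bb I+\bb G+\bb B_K)}{\det\bb B_K}&\text{if }M_0\mid M_s,\\[2ex]
\log\dfrac{\det(\bb I+\bb G+\bb B_K)}{\det(\bb B_K+\frac12\bb I)}+2M_0&\text{otherwise.}
\end{cases}
\]
The supremum is over $\bb Q_x\succeq0$ with $\tr\bb Q_x\le P$, and the infimum is over admissible $\bb A_1,\ldots,\bb A_K$.
\end{theorem}

A term with zero denominator is read as $+\infty$, and the objective is read as $0$ when $M_0=0$. In the proof we drop the superscript $n$, and matrices act on sequences symbol by symbol.

\begin{IEEEproof}
Fix a code and take $\bb Q_x$ from (\ref{eq:Qx}). Then $\bb H\bb x$ lies almost surely in the range of $\bb U^\dagger$. If $M_0=0$, the output is independent of $W$ and $F\le0$, so assume $M_0\ge1$. Fix admissible $\bb A_1,\ldots,\bb A_K$ and $\theta\in[0,1)$ with every $\bb B_i+\theta\bb I$ nonsingular.

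Take a fair sign $\sigma\in\{\pm1\}$ and white Gaussian sequences $\bb z_0$ of variance $1-\theta$ and $\bb z_1,\ldots,\bb z_K$ of variance $\theta$, all independent of one another and of $(W,\bb s,\bb x)$. Define
\[
\bb v=\bb U\bb H\bb x+\bb z_0,\quad
\bb d_i=\sigma\bb U\bb A_i\bb s+\bb z_i,\quad
W'=(W,\sigma).
\]
Given any value of $W'$, the $\bb d_i$ are independent by admissibility, and $\bb d_i$ is i.i.d.\ zero-mean Gaussian with covariance $\bb B_i+\theta\bb I$. Hence $W',\bb d_1,\ldots,\bb d_K$ are mutually independent.

Given $\sigma$, the sequence $\bb v+\bb d_i$ is the projected output $\bb U\bb y$ for the channel matrix $\sigma\bb U^\dagger\bb U\bb A_i\in\mathcal A$. Likewise $\bb v+\bb z_1$, a degraded version of $\bb v$, is $\bb U\bb y$ for the matrix $\bb 0$. For these matrices the projection discards only independent noise, so (\ref{eq:fano}) gives
\begin{equation}
F\le I(W';\bb v),\qquad F\le I(W';\bb v+\bb d_i).
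\label{eq:dec}
\end{equation}

Write $\bb d_{<i}=(\bb d_1,\ldots,\bb d_{i-1})$. Since conditioning reduces entropy and $\bb d_i$ is independent of $(W',\bb d_{<i})$,
\begin{align}
F&\le h(\bb v+\bb d_i)-h(\bb v+\bb d_i\mid W',\bb d_{<i},\bb v)\nonumber\\
&=h(\bb v+\bb d_i)-h(\bb d_i\mid W',\bb d_{<i},\bb v)\nonumber\\
&=h(\bb v+\bb d_i)-h(\bb d_i)+I(\bb d_i;\bb v\mid W',\bb d_{<i}).
\label{eq:one}
\end{align}
Sum over $i$ and add $F\le I(W';\bb v)$. By the chain rule, the mutual informations total $I(W',\bb d_1,\ldots,\bb d_K;\bb v)$, which is at most $I(\bb x;\bb v)=h(\bb v)-h(\bb z_0)$. Thus
\[
(K+1)F\le h(\bb v)-h(\bb z_0)+\sum_{i=1}^K\big[h(\bb v+\bb d_i)-h(\bb d_i)\big].
\]
Because $\E\sigma=0$, the sequences $\bb v$ and $\bb d_i$ are uncorrelated. The average second moments of $\bb v$ and $\bb v+\bb d_i$ are therefore $\bb G+(1-\theta)\bb I$ and $\bb I+\bb G+\bb B_i$, and (\ref{eq:maxent}) yields
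\begin{multline}
\frac Fn\le\frac{\kappa}{K+1}\bigg[\log\det\Big(\bb I+\frac{\bb G}{1-\theta}\Big)\\
+\sum_{i=1}^K\log\frac{\det(\bb I+\bb G+\bb B_i)}{\det(\bb B_i+\theta\bb I)}\bigg].
\label{eq:key}
\end{multline}

If $M_0\mid M_s$, take $\theta=0$. The right side of (\ref{eq:key}) is then the objective in (\ref{eq:UB}); if some $\bb B_i$ is singular, that objective is infinite and there is nothing to prove. Otherwise take $\theta=\frac12$. The right side is then at most the objective, because
\[
\log\det(\bb I+2\bb G)\le\log\det(\bb I+\bb G)+M_0
\]
and $\det(\bb B_i+\frac12\bb I)\ge\det\bb B_i$ for $i<K$. The admissible family was arbitrary, so every code satisfies $F/n\le\overline C$. Letting $n\to\infty$ gives $r\le\overline C$.
\end{IEEEproof}

\smallskip
\noindent\textbf{Remark 1:} The proof gives the theorem with $M_0$ in place of $2M_0$ in $g$. Also, the derivation of (\ref{eq:key}) never uses the value of $K$, so (\ref{eq:key}) holds for admissible families of any size $K\ge1$.

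\noindent\textbf{Remark 2:} Inequality (\ref{eq:one}) is the tradeoff described in the introduction. Receiver $i$ can decode more than $h(\bb v+\bb d_i)-h(\bb d_i)$ bits only to the extent that $\bb v$ carries information about $\bb d_i$. When the interference is strong in every signal direction, this entropy difference is small compared with $n$. The link from $\bb x$ to $\bb v$ must then carry about $nr$ bits $K+1$ times over, which explains the prelog factor $1/(K+1)$.

\noindent\textbf{Remark 3:} The proof also settles two details in~\cite{KS}. There the output is projected by $\bb U$, which could lose information if the interference had a component outside the signal subspace. Using $\bb U^\dagger\bb U\bb A_i$ prevents this without changing $\bb B_i$. The induction in~\cite{KS} also drops the conditioning on interference already accounted for. That conditioning should be kept, since $\bb x$ depends on $\bb s$, and it appears as $\bb d_{<i}$ in (\ref{eq:one}).

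\section{MISO \& SIMO Channels with Vector State}
\label{sec:rankone}

With one antenna at either end, $\bb H$ is a vector $\bb h$, and the optimization can be replaced by an explicit choice. This recovers the rank-one bound sketched in~\cite{KS}.

\begin{corollary}
Let $\min\{M_t,M_r\}=1$ and $0<\amax<\infty$, and let $\lambda_1,\ldots,\lambda_{M_s}$ be the eigenvalues of $\bb Q_s$. Then
\begin{multline*}
C\le\frac{\kappa}{M_s+1}\bigg[\log(1+\|\bb h\|^2P)\\
+\sum_{i=1}^{M_s}\log\Big(1+\frac{1+\|\bb h\|^2P}{\amax^2\lambda_i}\Big)\bigg].
\end{multline*}
\end{corollary}

\begin{IEEEproof}
Only $M_0=1$ needs attention, and then $\bb G$ is a scalar no larger than $\|\bb h\|^2P$. Let $\bb e_i$ be orthonormal eigenvectors of $\bb Q_s$. The matrices $\bb A_i=\amax\bb U^\dagger\bb e_i^\dagger$ are admissible and give $\bb B_i=\amax^2\lambda_i$. Substitute these in (\ref{eq:UB}).
\end{IEEEproof}

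\section{High-${\rm SNR}$ Behavior}
\label{sec:dof}

The freedom to choose $K$ in (\ref{eq:key}) is useful at high ${\rm SNR}$. Put $M^\star\triangleq\min\{M_t,M_r\}$ and
\[
\mathsf{DOF}\triangleq\limsup_{P\to\infty}\frac{C}{\kappa\log(1+P)}.
\]

\begin{corollary}
Fix $\bb H$ and $\amax>0$, and suppose that $\bb Q_s\succeq cP\bb I$ for a constant $c>0$. Then, for every integer $K\ge1$,
\begin{equation}
\mathsf{DOF}\le\max\Big\{\frac{M^\star}{K+1},\;M^\star-\frac{M_s}{K+1}\Big\}.
\label{eq:dof}
\end{equation}
\end{corollary}

\begin{IEEEproof}
Fix a finite $a\in(0,\amax]$ and a code with $M_0\ge1$. From an orthonormal eigenbasis of $\bb Q_s$, select $K$ disjoint, possibly empty groups of at most $M_0$ vectors each, with $L=\min\{M_s,KM_0\}$ vectors in all. Let $\bb A_i$ send the vectors of group $i$ to $a$ times distinct columns of $\bb U^\dagger$, and send the other basis vectors to zero. This family is admissible. The $\bb B_i$ are diagonal, and $L$ of their $KM_0$ diagonal entries are at least $a^2cP$.

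Apply (\ref{eq:key}) with $\theta=\frac12$, and bound $\bb G$ by $\|\bb H\|^2P\bb I$. The bracket becomes a sum of $(K+1)M_0$ scalar terms. Of these, $L$ are $O(1)$ and the rest are at most $\log(1+P)+O(1)$, uniformly over codes. The resulting prelog is at most
\[
M_0-\frac{L}{K+1}=\max\Big\{\frac{M_0}{K+1},\;M_0-\frac{M_s}{K+1}\Big\},
\]
which is increasing in $M_0\le M^\star$.
\end{IEEEproof}

\smallskip
\noindent\textbf{Remark 4:} The choice $K=\lceil M_s/M^\star\rceil$ gives the $\mathsf{DOF}$ expression of~\cite{KS}. A smaller $K$ can do better: for $M^\star=2$ and $M_s=5$, that expression is $3/4$, while $K=2$ gives $2/3$. We do not claim that (\ref{eq:dof}) is tight.

\section{Summary}
\label{sec:summary}

We proved the Kao--Sabharwal bound for compound vector dirty paper from one inequality per receiver and the chain rule. Both cases of the bound follow from the single estimate (\ref{eq:key}), at $\theta=0$ and $\theta=\frac12$. That estimate also gives the explicit rank-one bound and, when the interference power grows at least linearly with $P$ in every direction, a bound on the degrees of freedom.

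\end{document}
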